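# How Many Moves Are Needed to Decide Existence of the MLE in Log-Linear Models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the procedure of Rinaldo (2006) that uses the signs of the moves in a Markov basis to identify the estimable cells of a contingency table, and we ask how many moves it needs. For the model of all $t$-factor interactions among a fixed number $K>t\ge 2$ of factors with $I$ levels each, we show that the least number of moves that decide existence of the MLE and the least number that identify the facial set are both $2^{\Theta(I^t)}$, whereas a minimal Markov basis has $2^{\Theta(I^{2t})}$ elements. The same holds, with $t=2$, for every pairwise model whose graph contains a cycle. For an arbitrary fixed hierarchical model with $I$ levels per factor, we obtain upper and lower bounds that need not match. They show that a number of moves polynomial in $I$ suffices if and only if the model is decomposable.

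## 1 Introduction

In the analysis of a sparse contingency table, the positions of the zero counts determine whether the maximum likelihood estimate (MLE) of the cell means exists (Haberman, 1974). They also determine the facial set, which consists of the cells whose means remain estimable and is needed to adjust the degrees of freedom of goodness-of-fit tests (Eriksson et al., 2006; Fienberg and Rinaldo, 2012).

Facial sets are usually found by linear programming. Rinaldo (2006, Section 4.2) proposed a combinatorial alternative based on moves, that is, integer tables with null margins. If a move subtracts only from cells already known to be estimable, then the cells to which it adds are estimable too. Repeating this step with the moves of a Markov basis yields the facial set. That report also states, without proof, that Markov bases are the minimal sets of moves for which the procedure is always correct.

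We ask how many moves the procedure requires, either to find the facial set or merely to recognize that the MLE exists. Markov bases turn out to be far from minimal. For the model of no three-factor interaction on $I\times I\times I$ tables, a minimal Markov basis has $2^{\Theta(I^4)}$ elements, and some $2^{O(I^2)}$ of them already identify every facial set. On the other hand, $2^{\Omega(I^2)}$ moves are necessary even to decide existence, however the moves are chosen.

Section 2 gives the definitions, reviews earlier work and states the results. In Section 3 we derive the upper bounds by counting margins. In Section 4 we bound Markov bases from below by folding a long simplicial complex into a small table. In Section 5 we use triangle inequalities to build many patterns of zeros, each requiring a move of its own. Section 6 contains examples.

### 1.1 Notation

There are $K$ factors. Unless stated otherwise each has $I$ levels, so that the set of cells is $\mathcal I=\{1,\dots,I\}^K$. A hierarchical model is a simplicial complex $\Delta$ on the factors, and $|\Delta|$ is the number of its generating classes. Every factor is assumed to belong to some generating class. The subcomplex induced on a set $a$ of factors is $\Delta_a$.

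The log-linear subspace $\mathcal M\subseteq\mathbb R^{\mathcal I}$ is spanned by the functions that depend only on the factors in one generating class. We put $d=\dim\mathcal M$. The $0/1$ matrix $\mathrm A$ maps a table to its margins.

A *move* is an integer vector $\mathbf u=\mathbf u^+-\mathbf u^-$ in the kernel of $\mathrm A$, written in terms of its positive and negative parts. A *fiber* is the set of non-negative integer tables with given margins. A *Markov basis* is a set of moves that connects every fiber (Diaconis and Sturmfels, 1998). Asymptotic statements refer to $I\to\infty$ with $\Delta$ fixed.

## 2 Moves and Existence of the MLE

### 2.1 Covers and Decisive Sets

A set of cells is *facial* if it is the zero set of a non-negative function in $\mathcal M$. Let $\mathcal F(T)$ be the smallest facial set containing $T$, and call $T$ *interior* if $\mathcal F(T)=\mathcal I$. Under Poisson or multinomial sampling, the extended MLE of a table with support $T$ has support $\mathcal F(T)$. In particular, the MLE exists if and only if $T$ is interior (Rinaldo, 2006, Theorem 2.4).

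Let $\mathcal B$ be a set of moves. We say that $T$ is *$\mathcal B$-closed* if
$$\operatorname{supp}(\mathbf u^-)\subseteq T\ \Longrightarrow\ \operatorname{supp}(\mathbf u^+)\subseteq T\qquad\text{for all }\mathbf u\in\pm\mathcal B. \tag{1}$$
Facial sets are closed under all moves, since moves are orthogonal to $\mathcal M$.

The procedure of Rinaldo (2006, Table 2) starts from the support $T$ of the observed table. As long as some move violates (1), it adds the positive support of that move to $T$. It uses at most $|\mathcal I|$ moves and returns the smallest $\mathcal B$-closed set containing the support.

**Definition 2.1.** A set $\mathcal B$ of moves is a *cover* if every $\mathcal B$-closed set is facial. It is *decisive* if $\mathcal I$ is the only $\mathcal B$-closed interior set. The least cardinalities of a decisive set, a cover and a Markov basis are denoted by $\delta$, $\gamma$ and $\beta$, respectively.

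Thus the procedure always finds the facial set exactly when $\mathcal B$ is a cover. It always decides existence correctly exactly when $\mathcal B$ is decisive.

Every cover is decisive, and every Markov basis is a cover (Rinaldo, 2006). Indeed, some rational table with support $\mathcal F(T)$ has the same margins as $\mathbf 1_T$. After clearing denominators, a Markov basis connects these two tables, which is impossible if $T$ is closed and $T\ne\mathcal F(T)$. Hence
$$\delta\le\gamma\le\beta .$$

### 2.2 Literature Review

Covers were introduced by Katsabekis et al. (2010) in their study of radicals of lattice ideals. Their Theorem 3.5 says that, in characteristic zero, the binomials of $\mathcal B$ generate the toric ideal up to radical if and only if two conditions hold: $\mathcal B$ is a cover, and, for each facial set, the elements of $\mathcal B$ supported on it generate the lattice of moves supported on it. Complements of closed sets are the siphons of reaction network theory (Shiu and Sturmfels, 2010).

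Rauh et al. (2011) showed that the circuits, which are the moves of minimal support with coprime entries, describe the closure of the model. In particular they form a cover, so that $\gamma\le\binom{|\mathcal I|}{d+1}$ for a non-saturated model. These authors note that not all circuits are needed and leave open how to find a minimal subset.

Decisiveness is a weakening of the interior point property of Kahle et al. (2014), which asks that all fibers with interior margins be connected. They used orthogonal Latin squares to show that the quadratic moves of a graphical model can fail to have that property. Our lower bound applies to arbitrary moves.

Dobra (2003) proved that decomposable models have Markov bases of degree two. De Loera and Onn (2006) proved that the moves needed for three-way tables can be arbitrarily complicated, and Berstein and Onn (2009) gave exponential lower bounds on Graver complexity. Those results concern the structure of individual moves. To our knowledge, the orders of $\log\delta$, $\log\gamma$ and $\log\beta$ have not been determined before, even for $I\times I\times I$ tables.

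### 2.3 Main Results

For a non-decomposable $\Delta$, let $r$ be the size of its largest generating class and let
$$t=\max\big(2,\ \max\{|h|-1: h\text{ is a minimal non-face of }\Delta\}\big).$$
Then $2\le t\le r$.

If all minimal non-faces have two elements, then $\Delta$ is graphical and its graph has a chordless cycle of length at least four (see Lauritzen, 1996). So in every case some induced subcomplex is either the model of no $(t+1)$-factor interaction on $t+1$ factors or, with $t=2$, a cycle. We call such a subcomplex a *core* of $\Delta$.

**Theorem 2.2.** *Let $\Delta$ be a fixed hierarchical model with $I$ levels per factor.*

*i. If $\Delta$ is decomposable, then $\beta\le|\mathcal I|^2$.*

*ii. If $\Delta$ is not decomposable, there are constants $c,C>0$, depending only on $\Delta$, such that for all sufficiently large $I$*
$$cI^{t}\le\log\delta\le\log\gamma\le CI^{r}\qquad\text{and}\qquad cI^{2t}\le\log\beta\le CI^{2r}.$$

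The theorem follows from Propositions 3.2, 3.3, 4.3 and 5.6 below, since $d\le|\Delta|I^r$.

**Corollary 2.3.** *Suppose that $\Delta$ is not decomposable and that $t=r$. This includes the model of all $t$-factor interactions with $K>t\ge2$ and, with $t=2$, every pairwise model whose graph contains a cycle. Then*
$$\delta=2^{\Theta(I^t)},\qquad\gamma=2^{\Theta(I^t)},\qquad\beta=2^{\Theta(I^{2t})}.$$
*In characteristic zero, the least number of binomials generating the toric ideal up to radical is also $2^{\Theta(I^t)}$.*

*Proof.* Only the last assertion needs an argument. By the theorem of Katsabekis et al. (2010) quoted above, at least $\gamma$ binomials are needed, and a cover together with a lattice basis for each facial set suffices. Lemma 3.1 bounds the number of facial sets. ■

**Remark.** When $t<r$ we do not determine the exponents. Theorem 2.2 still shows that $\beta$ eventually exceeds every power of $\gamma$ whenever $r<2t$. This covers all non-decomposable models whose generating classes have at most three factors.

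## 3 Upper Bounds

The following count is in the spirit of the bound of Graham et al. (1980) on the number of faces of the cone of triangle inequalities.

**Lemma 3.1.** *There are at most $4^{|\Delta|d}$ facial sets.*

*Proof.* Given a facial set $\mathcal F$, let $T\subseteq\mathcal F$ index a maximal linearly independent set of columns of $\mathrm A$. Then $|T|\le d$ and $\mathcal F(T)=\mathcal F$. Hence $\mathcal F$ is determined by $\mathrm A\mathbf 1_T$, through the smallest face of the marginal cone containing that vector.

Each of the $|\Delta|$ marginal tables has at most $d$ entries, because the corresponding rows of $\mathrm A$ are independent. These entries are non-negative integers with sum at most $d$. So each marginal table takes at most $\binom{2d}{d}\le4^d$ values. ■

**Proposition 3.2.** *Every cover, and in particular every Markov basis, contains a cover with at most $|\mathcal I|^2\,4^{|\Delta|d}$ elements.*

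*Proof.* For each facial set $\mathcal F$ and each cell $i$, run the procedure on $\mathcal F\cup\{i\}$ and keep the at most $|\mathcal I|$ moves that it uses.

Let $T$ be closed under the moves kept. The empty set is facial, so $T$ has a maximal facial subset $\mathcal F$. If there were a cell $i\in T\setminus\mathcal F$, then $T$ would contain the smallest facial set containing $\mathcal F\cup\{i\}$, contradicting maximality. Hence $T=\mathcal F$. ■

**Proposition 3.3.** *Let $D=|\mathcal I|(d+1)|\Delta|^{d/2}$. Then $\beta\le|\mathcal I|(D+1)^{|\Delta|d}$. If $\Delta$ is decomposable, then $\beta\le|\mathcal I|^2$.*

*Proof.* We begin with a standard argument (Sturmfels, 1996, Chapter 4). The columns of $\mathrm A$ have Euclidean norm $|\Delta|^{1/2}$. A circuit has at most $d+1$ non-zero entries, and by Cramer's rule and Hadamard's inequality each has absolute value at most $|\Delta|^{d/2}$.

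Every move is a non-negative combination of at most $|\mathcal I|$ circuits whose signs agree with its own. If its $\ell_1$-norm exceeds $D$, some coefficient exceeds $1$, and that circuit can be split off without cancellation. Therefore the moves of norm at most $D$ form a Markov basis, and it suffices to connect the fibers of sample size at most $D$.

There are at most $(D+1)^{|\Delta|d}$ such fibers. In each of them choose, for every cell, one table that is positive at that cell, if there is one. Join the chosen tables by fewer than $|\mathcal I|$ moves. Two tables in a fiber that are positive at a common cell are connected by induction on the sample size, after one count is removed from that cell. Hence the whole fiber is connected.

For decomposable $\Delta$, it suffices by Dobra (2003) to take spanning trees of the fibers of sample size two. These fibers contain at most $|\mathcal I|^2$ tables in all. ■

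## 4 Lower Bounds for Markov Bases

In this section we first consider the model of no $(t+1)$-factor interaction, with $t\ge2$ and factors labeled $0,\dots,t$. We realize the cycles of a simplicial complex with about $I^t$ faces as the moves supported on a facial set.

Telescopes of degree-two maps, followed by an identification of vertices, were used by Newman (2019) to produce large torsion in small complexes. Here the identification has the further task of producing a facial set.

### 4.1 Folding a Complex into a Table

Let $X$ be a finite simplicial complex of dimension $t$. A *flag* is a chain of faces $\sigma_0\subset\dots\subset\sigma_t$ with $\dim\sigma_k=k$. Equivalently, it is an ordering of the vertices of a $t$-simplex. An oriented $t$-chain is therefore a function on flags that changes sign under transpositions of the ordering.

**Definition 4.1.** The complex $X$ is *$(N,b)$-banded* if its non-empty faces can be assigned to stages $1,\dots,N$, at most $b$ to each stage, so that the stages of comparable faces differ by at most one.

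**Lemma 4.2.** *Let $X$ be $(N,b)$-banded, let $N\le m^t$, and let $I\ge bt(2t+1)^tm$. Then the flags of $X$ can be identified with the cells of a facial set $\mathcal F$ in such a way that the moves supported on $\mathcal F$ are exactly the integer $t$-cycles of $X$.*

*Proof.* Place the stages at distinct points of $\{1,\dots,m\}^t$, along a path that snakes through the grid, so that consecutive stages are neighbors. Let $P(\sigma)$ be the position of the stage of $\sigma$. For comparable faces, the difference of positions lies in the set $U$ consisting of $\mathbf 0$ and the signed unit vectors.

Define linear forms $\ell_k(P)=P_k$ for $1\le k\le t$ and $\ell_0=-(\ell_1+\dots+\ell_t)$. Their sum is zero, any $t$ of them are independent, and $|\ell_k|\le1$ on $U$.

Put $Q=2t+1$. To a face $\sigma$ of dimension $k$ assign the level
$$\big(\text{index of }\sigma\text{ within its stage},\ \ P(\sigma)\bmod Q,\ \ \ell_k(P(\sigma))\big)$$
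of factor $k$. This uses at most $bQ^ttm\le I$ levels. Let $\mathcal F$ be the set of cells that are images of flags. A *ridge* is a cell with one coordinate deleted. Call it *genuine* if it is the image of a chain of faces.

*Step 1: a genuine ridge comes from only one chain.* The residues modulo $Q$ determine the differences of positions within a chain. The positions of two chains with the same image therefore differ by a common translation. This translation is annihilated by $t$ of the forms $\ell_k$, so it is zero. Position and index then determine each face.

It follows that distinct flags have distinct images. It also follows that a function on flags is a move if and only if it sums to zero over the completions of each chain that omits one dimension. A chain that omits a dimension $k<t$ has two completions, which differ by an adjacent transposition. These conditions say that the function is an oriented $t$-chain. The conditions for $k=t$ say that its boundary vanishes.

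*Step 2: a function that vanishes on $\mathcal F$.* For a cell, write $\bar P_k$ and $\xi_k$ for the second and third components of its $k$-th level, taking both to be zero on unused levels. Put $\kappa_{ij}=\ell_i(e)\ell_j(e)$ if $\bar P_i-\bar P_j\equiv e\pmod Q$ for some $e\in U$, and $\kappa_{ij}=0$ otherwise. The function
$$f_0=\Big(\sum_k\xi_k\Big)^2+\sum_{i<j}\kappa_{ij}$$
is a sum of two-factor terms, so it belongs to $\mathcal M$.

The faces of a flag occupy at most two positions, say $P+e$ for $k\in J$ and $P$ for $k\notin J$. Put $w=\sum_{k\in J}\ell_k(e)$. Then $\sum_k\xi_k=w$ and $\sum_{i<j}\kappa_{ij}=w\sum_{k\notin J}\ell_k(e)=-w^2$. Hence $f_0=0$ on $\mathcal F$.

*Step 3: $\mathcal F$ is facial.* Consider a cell all of whose ridges are genuine. Since $t\ge2$, every two coordinates lie in a common ridge, so $\bar P_i-\bar P_j\equiv e_{ij}\in U$. The vector $e_{ij}+e_{jk}+e_{ki}$ is divisible by $Q\ge5$ and has entries of absolute value at most $3$, so it vanishes. We can thus lift the residues to points $P_j\in\mathbb Z^t$ with $P_i-P_j=e_{ij}$.

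The chain behind the ridge that omits $k$ has positions $P_j+Qa_k$, $j\ne k$, for some $a_k\in\mathbb Z^t$. Hence $\xi_j=\ell_j(P_j)+Q\eta_j$, where $\eta_j=\ell_j(a_k)$ for every $k\ne j$. Summing over $j$ gives
$$\sum_j\xi_j=\sum_{j\ge1}\ell_j(P_j-P_0)+Q\sum_j\eta_j .$$

If $\sum_j\eta_j\ne0$, then $f_0\ge(Q-t)^2-\binom{t+1}2>0$.

If $\sum_j\eta_j=0$, then $\ell_k(a_k)=\eta_k$ as well, so all the vectors $a_k$ coincide. The chains behind the ridges then agree in their common dimensions. Their union is a flag, and the cell lies in $\mathcal F$.

Finally, the number of non-genuine ridges of a cell is a function in $\mathcal M$. Adding a large multiple of it to $f_0$ gives a non-negative function with zero set $\mathcal F$. ■

### 4.2 Telescopes

**Proposition 4.3.** *If $\Delta$ is not decomposable, then $\log\beta=\Omega(I^{2t})$.*

*Proof.* Fix a core of $\Delta$, and restrict attention to the cells at which all other factors are at level $1$. If the core is a cycle on factors $1,\dots,k$, require also that factors $3,\dots,k$ be at equal levels. These cells form a facial set, on which $\mathcal M$ restricts to the model of no $(t+1)$-factor interaction. The fibers of the restricted model are fibers of $\Delta$, so it suffices to treat that model.

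Take an oriented subdivision $\Sigma$ of the boundary of a $(t+1)$-simplex that has three $t$-simplices $W,W',W''$ at pairwise distance at least three in its graph. Identify $W''$ with $W'$, preserving orientation. By the distance condition, the result is a simplicial complex in which only the faces of $W'$ and $W''$ have been identified. The fundamental cycle of $\Sigma$ now has coefficient $2$ on $W'$.

Take $N$ copies of this complex. Identify $W'$ in copy $k$ with $W$ in copy $k+1$, reversing orientation, and call the result $X$. Assigning each face to the first copy that contains it shows that $X$ is $(N,b)$-banded, with $b$ depending only on $t$. By Lemma 4.2 we may take $N=\Theta(I^t)$.

Let $\mathbf c_k$ be the fundamental cycle of copy $k$. The $t$-simplices of $\Sigma$ other than $W,W',W''$ are connected through $(t-1)$-faces that lie in exactly two $t$-simplices of $X$. So any $t$-cycle of $X$ has a constant coefficient $y_k$ on these simplices in copy $k$. After subtracting $\sum_ky_k\mathbf c_k$, the cycle is supported on pairwise disjoint simplices, and hence vanishes. The cycles of $X$ are therefore the sums $\sum_ky_k\mathbf c_k$. The coefficient of such a sum on the simplex shared by copies $k$ and $k+1$ is $2y_k-y_{k+1}$.

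Consider the move $\mathbf u=\sum_ky_k\mathbf c_k$ given by integers satisfying
$$y_1=1,\qquad \tfrac32y_k\le y_{k+1}\le2y_k\quad(1\le k<N). \tag{2}$$
We claim that the fiber of $\mathbf u^+$ is $\{\mathbf u^+,\mathbf u^-\}$. The argument is the one used for Lawrence liftings (Sturmfels, 1996, Theorem 7.1).

A table $\mathbf v$ in that fiber is supported on $\mathcal F$. Hence $\mathbf z=\mathbf u^+-\mathbf v$ is a cycle $\sum_ky'_k\mathbf c_k$ with $\mathbf z\le\mathbf u^+$. Each simplex has flags of both orientations, so each coefficient of $\mathbf z$ lies between $0$ and the corresponding coefficient of $\mathbf u$. In particular $y_1'\in\{0,1\}$ and $0\le y'_{k+1}\le2y'_k$. If $y_1'=0$, this forces $\mathbf z=\mathbf 0$. If $y_1'=1$, the same reasoning applied to $\mathbf u-\mathbf z$ forces $\mathbf z=\mathbf u$. This proves the claim.

Every Markov basis thus contains $\mathbf u$ or $-\mathbf u$. In (2) there are at least $y_k/2\ge\frac12(3/2)^{k-1}$ choices for $y_{k+1}$. Hence
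$$\beta\ge2^{-N}(3/2)^{(N-1)(N-2)/2}=2^{\Omega(I^{2t})}.\qquad■$$

## 5 Lower Bounds for Decisive Sets

The moves of Section 4 live on a proper facial set, and a decisive set need not identify proper facial sets correctly. To bound $\delta$ we need interior sets that are hard to leave.

### 5.1 Collapsing

**Lemma 5.1.** *The number $\delta$ does not increase when $\Delta$ is replaced by an induced subcomplex or when the numbers of levels are reduced.*

*Proof.* Let $\psi:\mathcal I\to\mathcal I'$ drop some factors and merge some levels of the others. Summing over the preimages of cells maps a decisive set $\mathcal B$ to a set $\mathcal B'$ of moves of the smaller model. Let $T\subseteq\mathcal I'$ be interior and $\mathcal B'$-closed.

Every cell of $\mathcal I$ lies in a sub-table that $\psi$ maps bijectively onto $\mathcal I'$, and $\mathcal M$ restricts there to the smaller model. Hence $\psi^{-1}(T)$ is interior.

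Suppose that $\mathbf u\in\pm\mathcal B$ is non-negative outside $\psi^{-1}(T)$. Its image is non-negative outside $T$, and so vanishes there. Then $\mathbf u$ vanishes outside $\psi^{-1}(T)$. Thus $\psi^{-1}(T)$ is $\mathcal B$-closed and equals $\mathcal I$, so that $T=\mathcal I'$. ■

It therefore suffices to treat a core. We handle both kinds together, writing a cell as $(v_1,\dots,v_k;z)$ with $v_i\in V$ and $z\in\{0,\dots,m\}^q$. There are two cases:

- $q=0$, and the model is the $k$-cycle, $k\ge3$;
- $q\ge1$ and $k=3$, and the model is that of no $(q+3)$-factor interaction.

In both cases $t=q+2$. The integer $m\ge3$ is odd, and the set $V$ defined below has $O(m)$ elements.

### 5.2 Distances

For a function $\rho:V\times V\to\mathbb R$ with zero diagonal, put
$$\partial\rho(v_1,\dots,v_k)=\sum_{i=1}^{k-1}\rho(v_i,v_{i+1})-\rho(v_1,v_k).$$
This function lies in the log-linear subspace of the $k$-cycle. We let a triple $(u,v,w)$ stand for $(u,v,w,\dots,w)$. Then $\partial\rho\ge0$ if and only if $\partial\rho\ge0$ on all triples, that is, if and only if $\rho$ satisfies the triangle inequalities. We do not assume that $\rho$ is symmetric.

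**Lemma 5.2.** *Suppose that $f$ lies in the subspace of the $k$-cycle and vanishes at all cells $(u,\dots,u,v,\dots,v)$. Then $f=\partial\rho$ for some $\rho$ with zero diagonal. For any given $o\in V$, we may take $\rho(\cdot,o)=0$.*

*Proof.* Write $f=\sum_{i<k}f_i(v_i,v_{i+1})-\rho(v_1,v_k)$. For $i=k-1,\dots,1$ in turn, transfer the one-factor term $f_i(v_i,v_i)$ from $f_i$ to $f_{i-1}$, or to the last term if $i=1$. Each $f_i$ then has zero diagonal. The cell that switches from $u$ to $v$ after position $i$ gives $f_i(u,v)=\rho(u,v)$. Finally, replacing $\rho(u,v)$ by $\rho(u,v)-\rho(u,o)+\rho(v,o)$ leaves $\partial\rho$ unchanged. ■

Let $V$ consist of the points $o,o',p,a_0,\dots,a_4$ and the two sets
$$\mathcal X=\{x_{-1},x_0,\dots,x_{2m}\},\qquad\mathcal Y=\{y_0,\dots,y_{2(q+1)m}\}.$$
Let $\rho_0$ be the shortest-path distance in the directed graph of Table 1. Note that $0\le\rho_0\le4$.

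| Arcs | Length |
|---|---|
| $v\to o'$ for $v\ne o,o'$, and $o'\to o$ | 0 |
| $x_i\to x_{i\pm1}$ for even $i$, and $y_j\to y_{j\pm1}$ for odd $j$ | 0 |
| $a_i\to a_{i+1}$ (indices mod 5), and $x_{2m}\to x_{-1}$ | 1 |
| $a_0\to p$, and $p\to x_{-1}$ | 2 |
| $a_0\to x_{2m}$ | 3 |
| $o\to v$ for $v\ne o$ | 4 |

Table 1: The directed graph on $V$. An arc is present only if both of its ends belong to $V$.

Given $\tau\in\mathbb R$ and $\pi:\mathcal X\times\mathcal Y\to\mathbb R$, let $\rho_{\tau,\pi}$ equal $\pi$ on $\mathcal X\times\mathcal Y$ and $\tau\rho_0$ elsewhere. The triples $(p,x_{-1},y)$ with $y\in\mathcal Y$ are called *gates*. At a gate, $\partial\rho_{\tau,\pi}=\pi(x_{-1},y)-2\tau$.

Call $(\tau,\pi)$ *admissible* if $\tau>0$ and

1. $0\le\pi\le4\tau$, and $\pi(x,y)\ge\tau$ for $x\in\{x_{2m-1},x_{2m}\}$;
2. $\pi(x,y)\le\tau\rho_0(x,x')+\pi(x',y)$ for every arc $x\to x'$ within $\mathcal X$;
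3. $\pi(x,y')\le\pi(x,y)$ for every arc $y\to y'$ within $\mathcal Y$.

**Lemma 5.3.**

*i. If $(\tau,\pi)$ is admissible, then $\partial\rho_{\tau,\pi}\ge0$ at every triple that is not a gate.*

*ii. Let $\rho$ have zero diagonal, with $\rho(\cdot,o)=0$ and $\partial\rho\ge0$ at every triple that is not a gate. Suppose that $\partial\rho=0$ at each triple $(u,v,w)$ for which $\partial\rho_0=0$ and none of $(u,v)$, $(v,w)$, $(u,w)$ lies in $\mathcal X\times\mathcal Y$. Then there is $\tau\ge0$ such that $0\le\rho\le4\tau$, the value of $\rho$ on each arc is $\tau$ times its length, and $\rho(p,y)=4\tau$ for all $y\in\mathcal Y$.*

*Proof.* Part *i.*: we may take $\tau=1$. Only triples $(u,v,w)$ that involve a pair in $\mathcal X\times\mathcal Y$ need checking.

- Let $u\in\mathcal X$ and $w\in\mathcal Y$. Within $\mathcal X$, and within $\mathcal Y$, distinct points are at distance $4$ unless an arc leads from the first to the second. So for $v\in\mathcal X\cup\mathcal Y$ the inequality follows from conditions 1–3. For all other $v$ we have $\rho_0(v,w)=4$.
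- Let $u\in\mathcal X$, $v\in\mathcal Y$ and $w\notin\mathcal Y$. Then $\rho_0(v,w)\ge\rho_0(u,w)$, because both vanish if $w\in\{o,o'\}$ and the former is $4$ otherwise.
- Let $u\notin\mathcal X$, $v\in\mathcal X$ and $w\in\mathcal Y$. Apart from gates, $\rho_0(u,v)=4$ unless $u=a_0$ and $v\in\{x_{2m-1},x_{2m}\}$. In that case $\rho_0(u,v)=3$ and $\pi(v,w)\ge1$.

Part *ii.*: the triples $(u,v,o)$ give $\rho(u,v)\ge0$, with equality on arcs of length $0$. The triples $(o,v,o')$ then show that $\rho(o,v)$ has a common value $4\tau$ for $v\ne o$. The triples $(u,o,v)$ give $\rho(u,v)\le4\tau$, with equality if $\rho_0(u,v)=4$ and $(u,v)\notin\mathcal X\times\mathcal Y$. In particular $\rho(p,y)=4\tau$.

Consequently, along any shortest path of length $4$ that avoids $\mathcal Y$, the values of $\rho$ on the arcs add up to $4\tau$. Applied to any four consecutive arcs of the pentagon, this gives $\rho(a_i,a_{i+1})=\tau$. The paths $a_3a_4a_0p$, $\ a_0px_{-1}$, $\ a_4a_0x_{2m}$ and $a_0x_{2m}x_{-1}$ then give the remaining four arcs in turn. ■

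### 5.3 Patterns of Zeros

We use one copy of the above structure for each $z\in\{1,\dots,m\}^q$ and link the copies cyclically through their gates. A pattern of positive cells will force a long chain of inequalities, which can close up only for the zero function.

**Linking the slices.** Put $R=m^q$. If $q\ge1$, list $\{1,\dots,m\}^q$ as a cyclic Gray code $z_1,\dots,z_R$, so that $z_l$ and $z_{l+1}$ differ in exactly one coordinate $j_l$. Indices $l$ are read modulo $R$.

Assign distinct even-indexed points of $\mathcal Y$ to the pairs in $\{1,\dots,q\}\times\{1,\dots,m\}$. Let $y^l$ be the point assigned to $(j_l,z_l(j_l))$, and note that $y^{l-1}\ne y^l$. Define the line of cells
$$\Lambda_l=\{(p,x_{-1},y^l;z): z\text{ agrees with }z_l\text{ outside coordinate }j_l\}.$$
Its indicator function lies in $\mathcal M$. The line meets the slices $z_l$ and $z_{l+1}$, and it has exactly one cell for which $z$ has a zero coordinate. The lines are pairwise disjoint, since any cell of $\Lambda_l$ determines $z_l$.

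If $q=0$, there is a single slice and there are no lines. In that case we choose any two distinct even-indexed points $y^0,y^1$, and we set $g_0=g_1=0$ in what follows.

Let $\mathcal P$ be the vector space of parameters $\theta=(\tau_l,\pi_l,g_l)_{1\le l\le R}$ satisfying
$$\pi_l(x_{-1},y^{l-1})=2\tau_l-g_{l-1},\qquad\pi_l(x_{-1},y^{l})=\pi_l(x_{2m},y^{l})-\tau_l. \tag{3}$$
For $\theta\in\mathcal P$, define $f_\theta\in\mathcal M$ by
$$f_\theta=\sum_l\partial\rho_{\tau_l,\pi_l}\,\mathbf 1_{\{z=z_l\}}+\sum_lg_l\mathbf 1_{\Lambda_l}.$$
The equations (3) say that, in slice $z_l$, the function $f_\theta$ vanishes at the *entry gate* $(p,x_{-1},y^{l-1})$ and at the triple $(x_{2m},x_{-1},y^l)$. We call $(p,x_{-1},y^l)$ the *exit gate* of that slice.

**Routes.** Call $(x_i,y_j)$, with $i\ge0$, a *node* if both indices are even and a *link* if exactly one is odd. The nodes and links are the vertices and edges of a rectangular grid.

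A *route* in slice $z_l$ is a self-avoiding path $w_0,e_1,w_1,\dots,e_L,w_L$ in this grid from $(x_0,y^{l-1})$ to $(x_{2m},y^l)$ that meets the rows $x_0$ and $x_{2m}$ only at its ends. Its *steps* are the triples $s=(l,w_{h-1},e_h)$. To such a step we attach the linear form
$$\lambda_s(\theta)=\pi_l(e_h)-\pi_l(w_{h-1}).$$
A *tour* $S$ is the set of all steps of $R$ routes, one in each slice.

For a cell $i$, regard $\theta\mapsto f_\theta(i)$ as a linear form on $\mathcal P$. Let $T_0$ be the set of cells whose form is zero, and let $E_s$ be the set of cells whose form is a non-zero multiple of $\lambda_s$. These sets are pairwise disjoint. For any set $S$ of steps, put
$$T(S)=T_0\cup\bigcup_{s\in S}E_s .$$
We have $T(S)\ne\mathcal I$, because the triple $(o,o',o)$ in slice $z_1$ has the form $4\tau_1$.

**Lemma 5.4.** *For every tour $S$, the set $T(S)$ is interior.*

*Proof.* Let $f\in\mathcal M$ be non-negative and vanish on $T(S)$. We must show that $f=0$.

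If $q=0$, put $\tilde f=f$. If $q\ge1$, let $g_l$ be the value of $f$ at the cell of $\Lambda_l$ that has a zero coordinate, and put $\tilde f=f-\sum_lg_l\mathbf 1_{\Lambda_l}$. All other cells with a zero coordinate lie in $T_0$, so $\tilde f$ vanishes whenever $z$ has a zero coordinate. Now take differences with level $0$ in each of the last $q$ factors. This leaves $\tilde f$ unchanged and annihilates every term that omits one of those factors. Hence each slice of $\tilde f$ lies in the subspace of the $3$-cycle.

In either case $\tilde f$ agrees with $f$ away from the gates. The cells at which Lemmas 5.2 and 5.3 *ii.* require vanishing all belong to $T_0$. So the slice $z_l$ of $\tilde f$ equals $\partial\rho_l$, where $\rho_l$ is as in Lemma 5.3 *ii.* with some $\tau_l\ge0$.

Follow the route in this slice. The arcs of length $0$ give $\rho_l(x_{-1},y^{l-1})\ge\rho_l(w_0)$ and $\rho_l(e_h)\ge\rho_l(w_h)$. The triple that compares $e_h$ with $w_{h-1}$ lies in the set $E_s$ of the corresponding step, so $\rho_l(e_h)=\rho_l(w_{h-1})$. Moreover, $f$ vanishes at the entry gate and at $(x_{2m},x_{-1},y^l)$, and is non-negative at the exit gate. Therefore
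$$2\tau_l-g_{l-1}=\rho_l(x_{-1},y^{l-1})\ge\rho_l(w_0)\ge\dots\ge\rho_l(w_L)=\tau_l+\rho_l(x_{-1},y^l)\ge3\tau_l-g_l .$$
Thus $g_l-g_{l-1}\ge\tau_l\ge0$. Since $g_0=g_R$, summing over $l$ shows that every $\tau_l$ is zero. Then every $\rho_l$ is zero, and the first equality above shows that every $g_l$ is zero. Hence $f=0$. ■

**Lemma 5.5.** *For every tour $S$ and every $s\in S$, the set $T(S\setminus\{s\})$ is facial.*

*Proof.* Let $\mathcal P_s$ be the subspace of $\mathcal P$ on which $\lambda_{s'}=0$ for all $s'\in S\setminus\{s\}$. We first find a non-empty open subset of $\mathcal P_s$ on which $f_\theta\ge0$.

After renumbering the slices cyclically, we may assume that $s$ is the $h$-th step of the route in slice $z_R$. Put $\tau_l=8^l$ for $1\le l\le R$ and, if $q\ge1$, put $g_l=2\cdot8^l$ for $0\le l<R$. Define $\pi_l/\tau_l$ as follows.

- Along the routes with $l<R$, and along $w_0,\dots,w_{h-1}$ in the last route, the nodes receive strictly decreasing values in $(\frac32,\frac74)$.
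- In the last route, $e_h,w_h,w_{h+1},\dots,w_L$ receive strictly decreasing values in $(3,\frac72)$.
- Every other link on a route receives the value of the node before it.
- The values at $(x_{-1},y^{l-1})$ and $(x_{-1},y^l)$ are given by (3). The first is $\frac74$, or $2$ if $q=0$. The second lies in $(\frac12,\frac34)$ if $l<R$, and in $(2,\frac52)$ if $l=R$.
- The remaining nodes receive $\frac14$ in row $x_0$ and $\frac54$ elsewhere.
- The remaining pairs $(x_i,y_j)$, including those with $i=-1$, receive $\frac{15}4$ if exactly one index is odd and $\frac{31}8$ if both are odd.

This defines a point of $\mathcal P_s$. At this point all admissibility inequalities are strict, except those that hold with equality throughout $\mathcal P_s$, namely the ones given by the steps in $S\setminus\{s\}$ and by the second equation in (3).

Furthermore, $f_\theta$ is positive at every gate of slice $z_l$ other than its entry gate. At the exit gate this follows from $g_l=2\tau_l$ if $l<R$, and from $\pi_R(x_{-1},y^R)>2\tau_R$ if $l=R$. At the other gates it follows from $\pi_l\ge\frac{15}4\tau_l$. Finally, all $g_l$ are positive when $q\ge1$.

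These strict inequalities persist on a neighborhood in $\mathcal P_s$. By Lemma 5.3 *i.*, we have $f_\theta\ge0$ on that neighborhood.

For a generic $\theta$ in the neighborhood, $f_\theta(i)=0$ if and only if the form of $i$ vanishes on all of $\mathcal P_s$. This means that the form is a linear combination of the $\lambda_{s'}$ with $s'\in S\setminus\{s\}$.

Use (3) to eliminate the two variables on its left-hand sides. Since $\partial\rho$ has a single negative term, the form of a cell has at most one negative coefficient among the variables $\pi_l(x,y)$ with $x\ne x_{-1}$. The forms $\lambda_{s'}$ are differences of pairwise disjoint pairs of these variables. A combination involving two or more of them would therefore have at least two negative coefficients.

So a cell at which $f_\theta$ vanishes has as its form either zero or a multiple of a single $\lambda_{s'}$. The zero set of $f_\theta$ is thus exactly $T(S\setminus\{s\})$. ■

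**Proposition 5.6.** *If $\Delta$ is not decomposable, then $\log\delta=\Omega(I^t)$.*

*Proof.* By Lemma 5.1 we may work with the core and the sets of levels above, with $m=\Theta(I)$.

Let $\mathcal B$ be decisive and let $S$ be a tour. The set $T(S)$ is interior and different from $\mathcal I$, so it is not $\mathcal B$-closed. Choose $\mathbf u\in\pm\mathcal B$ with $\operatorname{supp}(\mathbf u^-)\subseteq T(S)$ and $\operatorname{supp}(\mathbf u^+)\not\subseteq T(S)$.

For each $s\in S$, the facial set $T(S\setminus\{s\})$ is closed under $\mathbf u$, so it cannot contain $\operatorname{supp}(\mathbf u^-)$. Hence
$$S=\{s:\operatorname{supp}(\mathbf u^-)\cap E_s\ne\emptyset\}.$$
Different tours therefore require different elements of $\pm\mathcal B$.

It remains to count tours. Number the rows of nodes $0,\dots,m$. A route can use row $1$ to reach one side of the grid, cross rows $2,\dots,m-2$ back and forth in strips of two rows, and use row $m-1$ to reach its final column. Within a strip it may choose freely, at every column but the last, whether to change rows. At the last column it moves to the second row of the strip if necessary.

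Each slice thus has at least $2^{m(m-3)/2}$ routes, and distinct routes have distinct sets of steps. It follows that
$$2|\mathcal B|\ge2^{m^{q+1}(m-3)/2}=2^{\Omega(I^{q+2})}=2^{\Omega(I^t)}.\qquad■$$

## 6 Examples

We close with three elementary examples that separate the quantities of Definition 2.1.

**Example 6.1.** Consider the model $[1][2][3]$ for a $2^3$ table, and view the cells as the vertices of a cube. A minimal Markov basis has nine moves. Six of them exchange the two diagonals of a square face, and three connect the four antipodal pairs.

The six face moves together with
$$\{000,111\}\leftrightarrow\{001,110\},\qquad\{010,101\}\leftrightarrow\{011,100\}$$
already form a cover. A closed set containing an antipodal pair contains diagonals of two opposite faces, and hence every cell. Any other closed set is empty, a vertex, an edge or a square face. Thus $\gamma\le8<9=\beta$. ■

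**Example 6.2.** For independence in an $I\times J$ table, every pair of cells in different rows and columns is non-facial. It can be enlarged only by a multiple of the corresponding $2\times2$ move, so $\gamma=\beta=\binom I2\binom J2$.

The $(I-1)(J-1)$ moves of this kind that involve the cell $(1,1)$ are decisive. Indeed, an interior set meets every row and column. If it is closed under these moves, it contains $(1,1)$, then the whole first row and column, and then every cell. These moves form the contrast basis obtained from Equation (28) of Rinaldo (2006). ■

**Example 6.3.** The lower bound on $\delta$ can fail when one factor stays binary. Consider $[12][13][23]$ for a $2\times I\times I$ table. Represent the cell $(1,j,k)$ by an arc $j\to k$, and the cell $(2,j,k)$ by the reverse arc, in a complete bipartite graph. Moves are then circulations. Each cycle of the graph requires its own move in a cover, so $\gamma=2^{\Omega(I\log I)}$.

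Nevertheless, the $\binom I2^2$ moves that reverse directed $4$-cycles are decisive. This is akin to the positive margins theorem of Bunea and Besag (2000). Let $T$ be interior and closed under these moves. Its margins are positive, so every pair $j,k$ carries at least one arc of $T$.

Suppose that $k\to j$ is missing. Since $T$ is interior, some move is positive on all missing cells. Hence $j\to k$ lies on a directed cycle in $T$. Take a shortest such cycle, $j\to k\to j_1\to k_1\to j_2\to\cdots$. The arc $k\to j_2$ is absent, by assumption if $j_2=j$ and by minimality otherwise. So $j_2\to k$ is present and completes a directed $4$-cycle. Reversing that cycle supplies $k\to j_2$, a contradiction. ■
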